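\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Rank}{\mathrm{Rank}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Av}{\mathbb{A}}
\newcommand{\Ws}{W^\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vn}{\mathbf{n}}

\begin{document}

\title{A Cube-Root Law for the Error Floor of Dual-Side Low-Rank Compression in Strongly Convex Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated learning with dual-side low-rank compression (FedDLR), the clients and the server truncate the singular value decomposition of every model they send. We determine how much accuracy this costs when the clients are heterogeneous. We assume smooth, strongly convex losses, exact gradients, a small constant learning rate, and a truncation tolerance low enough for a low-rank solution to be learned. For four or more clients, with drift at most a quarter of the norm of the solution, we find the worst-case error of a convergent run up to absolute constants, outside a constant-factor window around one threshold on the drift. Below the threshold, every run identifies the rank of the solution. Above it, truncation can sustain spurious singular values forever, and the worst-case squared error \emph{grows} as the cube root of the number of clients until it saturates. The lower bound is an explicit fixed point of a quadratic problem, locally attracting if the condition number is at least $8$. The upper bound rests on a cubic identity for truncation residuals and the Schatten $2/3$ quasi-norm.
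\end{abstract}

\section{Introduction}
Federated learning (FL) trains a shared model on data that remain with the clients \cite{fedavg}. The model crosses the network in every round, which makes its compression a central concern. Qiao, Yu, Zhang and Letaief \cite{feddlr} proposed FedDLR, in which each sender keeps the fewest singular components that carry a fraction $e$ of the energy of its model. They stated a convergence bound whose compression term depends on neither the number of clients $K$ nor their heterogeneity. Building on \cite{trp}, they also showed that the rank does not increase while local updates stay within the truncation tolerance. Two questions remain: how large is the error floor, and at what rank does the decrease stop?

For unbiased random compression of models, Khaled and Richt\'arik \cite{gdci} and Chraibi \textit{et al.} \cite{chraibi} proved convergence to a neighborhood, which in \cite{chraibi} shrinks as $K$ grows. Truncation is biased, so these results do not apply to it. Schotth\"ofer and Laiu \cite{fedlrt} analyzed a method that truncates only at the server, and obtained a stationarity bound with an additive term proportional to the tolerance. On the negative side, biased compression of gradients can diverge \cite{biased}, local low-rank gradient projections can stall \cite{fedlore}, and heterogeneous low-rank adapters can lose effective rank \cite{collapse}. Fan \textit{et al.} \cite{fan} studied the bias of a single average of local spectral projections. We know of no matching upper and lower bounds for repeated truncation of heterogeneous local models.

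This paper gives such bounds for smooth, strongly convex losses with exact gradients, under a small learning rate and a small tolerance (Assumptions \ref{as1} and \ref{as2}). Truncation shrinks each local model, but it can enlarge their average. This effect can cancel the decay of a singular value that the solution does not have. Four clients can sustain one such value, and many groups of clients can sustain many. We show that the resulting squared error, proportional to $K^{1/3}$ until it saturates, is the largest possible for a convergent run with a low-rank solution. We also locate, up to a constant factor, the drift at which spurious singular values appear. They can persist under the condition that guarantees monotone rank in \cite{feddlr}.

Section \ref{SM} describes the system and the algorithm. Section \ref{TA} states the results, Section \ref{EX} gives two small examples, and Section \ref{CO} concludes. The proofs are in the Appendix.

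\section{System Model and Algorithm}\label{SM}
Models are matrices in $\mathbb{R}^{m\times n}$, and $d=\min\{m,n\}$. We use the Frobenius norm and inner product. The singular values of $X$ are $s_1(X)\ge s_2(X)\ge\cdots$, and $s(X)$ is the smallest nonzero one. A bar denotes the mean over clients. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide only absolute constants.

\subsection{Federated Learning System}
Client $k\in\{1,\dots,K\}$ has a loss $f_k$, and $f=\frac1K\sum_k f_k$. Let $\Phi_k$ be the map that performs $R$ gradient steps on $f_k$ with learning rate $\eta$. Federated averaging (FedAvg) iterates $\frac1K\sum_k\Phi_k$. Under Assumption \ref{as1} below this map is a contraction, and we denote its fixed point by $\Ws$. Measuring errors from $\Ws$ isolates the effect of compression. The matrix $\Ws$ minimizes $f$ when $R=1$, and also in all our lower bounds.

The drift of client $k$ is
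\[
H_k=\Phi_k(\Ws)-\Ws,\qquad \bar H=0 .
\]
Throughout, $h>0$ is an upper bound on every $\|H_k\|$.

\subsection{FedDLR}
Fix $e\in(0,1)$. The compressor $C(Z)$ keeps the fewest leading singular components of $Z$ whose squared singular values sum to at least $e\|Z\|^2$, with ties broken arbitrarily. Round $t$ of FedDLR is
\begin{equation}\label{alg}
Z_k=\Phi_k(W_t),\qquad X_k=C(Z_k),\qquad W_{t+1}=C(\bar X).
\end{equation}
A message of rank $\ell$ costs $\ell(m+n)$ parameters. If $Z\ne0$, $X=C(Z)$ and $E=Z-X$, then
\begin{equation}\label{trunc}
X^TE=0,\qquad XE^T=0,\qquad \|E\|\le\sqrt{1-e}\,\|Z\|<s(X)+\|E\| .
\end{equation}
We call $\sqrt{1-e}\,\|Z\|$ the tolerance at $Z$, and put
\[
\theta=\sqrt{1-e}\,\|\Ws\|,\qquad \lambda=\frac h\theta,\qquad
\mathcal E=\limsup_{T\to\infty}\frac1T\sum_{t<T}\|W_t-\Ws\|^2 .
\]

\section{Theoretical Analysis}\label{TA}
We first determine the error floor $\mathcal E$, and then the final rank.

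\subsection{Convergence Analysis}
\begin{assumption}[Local Training]\label{as1}
Each $f_k$ is $\mu$-strongly convex and $L$-smooth, gradients are exact, and $q:=\eta LR\le1/4$.
\end{assumption}
We write $\kappa=L/\mu$ and $p=\eta\mu R=q/\kappa$. Thus $p$ measures the contraction in one round. For an integer $r\ge1$, let $\sigma=s_r(\Ws)$ and $\tau^2=\sum_{i>r}s_i(\Ws)^2$.

\begin{assumption}[Small Tolerance and Bounded Drift]\label{as2}
We have $0<\theta\le p\sigma/1000$ and $h\le\|\Ws\|/4$.
\end{assumption}
Section \ref{EX} shows that the bound on $\theta$ is needed, up to its constant. Put $h_-=\min\{h,\theta\}$ and $h_+=\max\{h,\theta\}$, and for $N\ge1$ define
\begin{equation}\label{law}
\omega=\Big(\frac{h^2h_-}{p}\Big)^{1/3},\qquad
F_N=\min\Big\{\frac{\theta^2}{p^2},\ \frac{\omega^3}{h_+},\ (\kappa N)^{1/3}\omega^2\Big\}.
\end{equation}

\begin{theorem}[Upper Bound]\label{upper}
Under Assumptions \ref{as1} and \ref{as2}, every run of FedDLR, from any initial model, satisfies $\mathcal E\lesssim F_d+\kappa\tau^2$. If $W_{t+1}-W_t\to0$, and in particular if the run converges, then
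\[
\mathcal E\lesssim F_{\min\{K,d\}}+\kappa\tau^2 .
\]
\end{theorem}
\begin{proof}
See Appendix \ref{pf1}.
\end{proof}

The first term in \eqref{law} is what one gets by treating truncation as an arbitrary error of size $\theta$. The other two use its geometry and vanish with the drift. The term $\kappa\tau^2$ allows $\Ws$ to be only approximately of low rank. When $\tau=0$, the following example matches the bound.

\begin{theorem}[Lower Bound]\label{lower}
Let $N=\min\{K,d\}\ge4$, and let $\Ws$ be any matrix of rank $r\le d/2$. Suppose that the parameters satisfy $q\le1/4$, Assumption \ref{as2}, and $p\le2^{-19}\min\{1,\lambda^3\}$. Then there are quadratic losses satisfying Assumption \ref{as1}, with a common Hessian, drift at most $h$, and $\Ws$ as both the minimizer of $f$ and the limit of FedAvg, for which FedDLR has a fixed point $\hat W$ with
\[
\|\hat W-\Ws\|^2\gtrsim F_N .
\]
If $\kappa\ge8$, then $\hat W$ is locally asymptotically stable. If $\lambda\le1$, then $\Rank(\hat W)-r\asymp\min\{N,\lambda^3/p\}$, and at $W_t=\hat W$ we have
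\begin{equation}\label{mono}
\max\{\|Z_k-W_t\|,\|X_k-W_t\|\}<\theta\le\sqrt{1-e}\,\min\{\|Z_k\|,\|\bar X\|\}\quad\text{for all }k.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{pf2}.
\end{proof}

\emph{Remark 1:} Take $h=\theta$ in the setting of Theorem \ref{lower}. The worst-case squared error of a convergent run is then of order
\[
\frac{(1-e)\|\Ws\|^2}{\eta\mu R}\,\min\big\{1,\ \eta LR\,K,\ \eta LR\,d\big\}^{1/3}.
\]
Adding clients therefore raises the worst-case floor, although the bound on each client's drift is unchanged.

\subsection{Communication Overhead}
Condition \eqref{mono} implies Assumption 4 of \cite{feddlr}, under which the rank is non-increasing. By Theorem \ref{lower}, the decrease can stop at a rank of order $d$ even when $\Ws$ has rank one. A stronger condition on the drift prevents this.

\begin{theorem}[Final Rank]\label{rank}
There is an absolute constant $c>0$ such that the following hold under Assumptions \ref{as1} and \ref{as2} with $\Rank(\Ws)=r$.
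\begin{enumerate}
\item[(i)] If $\lambda\le c$, every run satisfies $\liminf_t\Rank(W_t)-r\lesssim\lambda^3/p$.
\item[(ii)] If $\lambda\le cp^{1/3}$, then in every run all messages eventually have rank exactly $r$, and $\limsup_t\|W_t-\Ws\|\lesssim h^2/(p\sigma)$.
\item[(iii)] If $\lambda\le1/2$, $K\ge2$ and $r<d$, there are quadratic losses with these parameters and this $\Ws$ for which FedDLR has a fixed point at distance at least $h^2/(6p\sigma)$ from $\Ws$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{pf3}.
\end{proof}

\emph{Remark 2:} For $K$, $d$ and $r$ as in Theorem \ref{lower} and small $p$, the threshold for guaranteed rank identification is $\lambda\asymp(\eta\mu R)^{1/3}$. Across a constant-factor window around it, the worst-case distance from $\Ws$ rises from $O(p^{2/3}\theta)$ to order $\theta$. Above the window, the excess rank in (i) is attained when $\min\{K,d\}\ge\lambda^3/p$.

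\section{Examples}\label{EX}
Both examples can be checked by hand.

\subsection{A Spurious Singular Value}
Let $K=2$, $R=1$, $\eta=1/81$, $\Ws=\mathrm{diag}(\sigma,0,0)$ with $\sigma\ge50$, and $e=1-25/\sigma^2$. Let $H$ have entries $H_{23}=H_{32}=3$ and zeros elsewhere, and take $f_\pm(W)=\frac12\|W-\Ws\mp81H\|^2$. Start from $\mathrm{diag}(\sigma,8.1,0)$. Local training, client truncation, averaging and server truncation act on the lower block as
\[
\begin{pmatrix}8.1&0\\0&0\end{pmatrix}\to
\begin{pmatrix}8&\pm3\\\pm3&0\end{pmatrix}\to
\begin{pmatrix}8.1&\pm2.7\\\pm2.7&0.9\end{pmatrix}\to
\begin{pmatrix}8.1&0\\0&0.9\end{pmatrix}\to
\begin{pmatrix}8.1&0\\0&0\end{pmatrix}.
\]
Each client discards the eigenvalue $-1$, and this exactly undoes the progress of the gradient step.

\subsection{A Tolerance That Is Too Large}
Let every client have the loss $\frac\mu2\|W-\Ws\|^2$, where $\Ws$ has rank $r\ge2$. There is no drift. If $2p\sigma\le\theta<\sigma$, the best rank-$(r-1)$ approximation of $\Ws$ is nevertheless a fixed point, because the missing component grows to at most $p\sigma$ and is then discarded.

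This also shows that Theorem 1 of \cite{feddlr} does not hold as stated. Take $\mu=L=1$, $\Ws=I_2$, $W_0=\mathrm{diag}(1,0)$, $e=0.99$, $R=25$ and $\eta=0.004$. Every round returns to $W_0$. All gradient norms lie in $[0.9,1]$, and all squared weight norms are at most $1.01$. The left side of that theorem's bound stays above $0.2$, while its right side tends to a value below $0.03$.

\section{Conclusion}\label{CO}
For strongly convex losses, exact gradients, small tolerance and a low-rank solution, we determined the worst-case error of convergent FedDLR runs outside a constant-factor window of drifts. Several questions remain. For runs whose increments do not tend to zero, our upper bound has $d$ in place of $\min\{K,d\}$, and we do not know whether this is needed. The stability result is local and does not say how often random initialization reaches a spurious model. The constants are not optimized, and the upper bounds do not cover stochastic gradients or nonconvex losses.

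\appendix
\subsection{Proof of Theorem \ref{upper}}\label{pf1}
If $X^TE=0$ and $XE^T=0$, then every matrix $A$ satisfies
\begin{equation}\label{cubic}
A^TE=(A-X)^TE,\qquad EA^T=E(A-X)^T,\qquad AE^TA=(A-X)E^T(A-X).
\end{equation}
The first lemma is a form of the standard curvature estimate for low-rank matrices (compare \cite{wei}).

\begin{lemma}\label{curv}
Let $X^TE=0$, $XE^T=0$ and $A\neq 0$. Then $|\ip AE|\le\|E\|\|A-X\|^2/s(A)$. If $\|E\|\le s(A)/2$, then also $\|X-A\|\le2\|X+E-A\|$.
\end{lemma}
\begin{proof}
With $A^\dagger$ the pseudoinverse, $\ip AE=\tr(A^\dagger AE^TA)$, so \eqref{cubic} gives the first claim. The second follows from $\|X-A\|^2=\ip{X+E-A}{X-A}+\ip AE$.
\end{proof}

The next lemma is the source of the exponent $1/3$.

\begin{lemma}\label{schatten}
Let $X_k^TE_k=0$ and $X_kE_k^T=0$ for $k=1,\dots,K$. Let $A=U\Sigma V^T$ be a compact singular value decomposition and $G=U^T\bar EV$. Then
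\[
|\ip A{\bar E}|\le\|G\|^{1/2}\Big(K^{1/3}\cdot\frac1K\sum_k\|A-X_k\|^{4/3}\|E_k\|^{2/3}\Big)^{3/4}.
\]
\end{lemma}
\begin{proof}
We use two classical facts \cite{bhatia}, padding matrices with zeros to make them square. By Rotfel'd's inequality, $\nu(B)=\sum_is_i(B)^{2/3}$ is subadditive. By the inequalities of Weyl and Horn, a product $B=B_1\cdots B_l$ satisfies $\sum_i|\mathrm{eig}_i(B)|^x\le\sum_is_i(B)^x\le\sum_i\prod_js_i(B_j)^x$ for all $x>0$.

We have $\ip A{\bar E}=\tr(\Sigma^{1/2}G\Sigma^{1/2})$. The squared singular values of $\Sigma^{1/2}G\Sigma^{1/2}$ are the eigenvalues of $(\Sigma G^T\Sigma)G$. The second fact and H\"older's inequality give
\[
|\ip A{\bar E}|\le\sum_is_i(G)^{1/2}s_i(\Sigma G^T\Sigma)^{1/2}\le\|G\|^{1/2}\nu(\Sigma G^T\Sigma)^{3/4}.
\]
Now $\nu(\Sigma G^T\Sigma)=\nu(A\bar E^TA)\le K^{-2/3}\sum_k\nu(AE_k^TA)$. By \eqref{cubic}, the second fact and H\"older's inequality, $\nu(AE_k^TA)\le\|A-X_k\|^{4/3}\|E_k\|^{2/3}$.
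\end{proof}

\emph{Step 1: One round.} Write $W=W_t$, $W^+=W_{t+1}$, $Y=W-\Ws$ and $Y^+=W^+-\Ws$. Define
\[
E_k=Z_k-X_k,\qquad E_0=\bar X-W^+,\qquad D_k=W^+-X_k,\qquad G_k=W+H_k-Z_k .
\]
Bars do not include $E_0$. Then $Y-G_k=\Phi_k(W)-\Phi_k(\Ws)$. With $\delta_k=\|Y\|^2-\|Y-G_k\|^2$, we have
\begin{equation}\label{local}
\delta_k\ge p\|Y\|^2,\qquad\|G_k\|^2\le q\delta_k .
\end{equation}
The first bound holds because $(1-\eta\mu)^{2R}\le1-p$. For the second, let $Y_j$ be the difference between the two local trajectories after $j$ steps, and let $g_j=Y_j-Y_{j+1}$. Cocoercivity gives $\|g_j\|^2\le\eta L\ip{g_j}{Y_j}$, hence $\|g_j\|^2\le\eta L(\|Y_j\|^2-\|Y_{j+1}\|^2)$. Now use $\|G_k\|^2\le R\sum_j\|g_j\|^2$.

We have $Y^+=Y-\bar G-\bar E-E_0$ and $\|Z_k-\Ws\|\le\|Y\|+h$. Also $\|\bar X\|\le\max_k\|Z_k\|$ and $\sqrt{1-e}\le p/1000$. Therefore
\[
\|Y^+\|\le(1-p/2)\|Y\|+2\sqrt{1-e}\,\big(\tfrac54\|\Ws\|+\|Y\|\big)\le(1-p/4)\|Y\|+\tfrac52\theta .
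\]
Thus $\limsup\|Y\|\le10\theta/p\le\sigma/100$, which gives the first term of \eqref{law}. After discarding finitely many rounds, \emph{all tolerances lie in $[\theta/2,2\theta]$}.

If $h\ge\theta/p$, then $F_N=\theta^2/p^2$ and we are done. We therefore assume $h\le\theta/p$. Then $h_+$ and $\omega$ are at most $\theta/p\le\sigma/1000$, and so
\begin{equation}\label{small}
h^2h_-/\sigma=p\omega^3/\sigma\le pF_1 .
\end{equation}

\emph{Step 2: Energy balance.} Let $\Av$ denote the limit of the mean over clients and over rounds $t<T$. We take it along a sequence of horizons for which $\Av\|Y\|^2=\mathcal E$ and the means of the finitely many bounded quantities below converge. Increments of a bounded sequence have average zero. Put
\[
\Delta=\Av\delta_k\ge p\mathcal E,\qquad a^2=\Av\|E_k\|^2,\qquad P=-\Av\ip{W^+}{\bar E},
\]
and
\[
\Gamma_k=W-W^+-G_k=E_k-D_k-H_k,\qquad\text{so that}\quad \bar\Gamma=\bar E+E_0 .
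\]
Averaging the identity $\|Y\|^2-\delta_k=\|Y^++\Gamma_k\|^2$ and using $\ip{W^+}{E_0}=0$ gives
\begin{equation}\label{bal}
\Delta+\Av\|\Gamma_k\|^2=2P+S,\qquad S:=2\Av\ip{\Ws}{\bar\Gamma}.
\end{equation}

Let $A$ be a best rank-$r$ approximation of $\Ws$. By Lemma \ref{curv},
\[
|\ip A{E_k}|\le\frac{12\|E_k\|}\sigma(\tau^2+\|Y\|^2+h^2),\qquad
|\ip A{E_0}|\le\frac{4\theta}\sigma(\tau^2+\|Y^+\|^2).
\]
For the remaining part of $\Ws$, telescoping and \eqref{local} give
\[
2\Av\ip{\Ws-A}{\bar\Gamma}=-2\Av\ip{\Ws-A}{\bar G}\le2\tau\sqrt{q\Delta}\le\Delta/8+8q\tau^2 .
\]
Since $\|E_k\|\le2\theta$ and $56\theta/\sigma\le p/8$, we obtain
\begin{equation}\label{Sb}
S\le\Delta/4+9q\tau^2+24ah^2/\sigma .
\end{equation}

Next expand $\|\Gamma_k\|^2$ in \eqref{bal}, and use $\ip{W^+}{E_k}=\ip{D_k}{E_k}$. This gives $\Delta+a^2+\Av\|D_k+H_k\|^2=2\Av\ip{E_k}{H_k}+S$. By \eqref{Sb},
\[
\tfrac34\Delta+a^2+\Av\|D_k+H_k\|^2\le3ah+9q\tau^2 .
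\]
As $a\le2\theta$, we have $3ah-a^2\le6hh_-$. If $q\tau^2\ge hh_-$, then $\Delta\lesssim q\tau^2$ and the theorem follows. Otherwise $q\tau^2\le h^2$, and the last display gives $a\lesssim h$ and $\Av\|D_k\|^2\lesssim h^2$. Since $E_0=-\bar D$ and all residuals have norm at most $2\theta$,
\begin{equation}\label{mom}
\Av\|D_k\|^2\lesssim h^2,\qquad \Av\|E_k\|^2+\Av\|E_0\|^2\lesssim h_-^2 .
\end{equation}
Combining \eqref{small}--\eqref{mom} yields
\begin{equation}\label{main}
\tfrac34\Delta+\Av\|\Gamma_k\|^2\le2P+O(\xi),\qquad\xi:=q\tau^2+pF_1 .
\end{equation}

It remains to bound $P$. Let $M$ be symmetric with $0\preceq M\preceq I$ and $ME_0=0$. Since $\ip{MX_k}{E_k}=0$,
\[
-\ip{MW^+}{E_k}=\ip{MH_k}{E_k}+\ip{M(\Gamma_k-E_k)}{E_k}.
\]
We have $M(\bar\Gamma-\bar E)=0$, so the client mean of the last term is unchanged when $\Gamma_k$ and $E_k$ are centered. Completing the square gives
\begin{equation}\label{work}
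-\ip{MW^+}{\bar E}\le\frac1K\sum_k\Big(h\|ME_k\|+\frac14\|\Gamma_k-\bar\Gamma\|^2\Big).
\end{equation}

\emph{Step 3: The second term.} Let $M$ project onto the column space of $W^+$. By \eqref{cubic}, $s(W^+)\|ME_k\|\le\|D_k\|\|E_k\|$. By \eqref{trunc}, $s(W^+)+\|E_0\|\ge\theta/2$. Hence
\[
\|ME_k\|\le\|E_k\|\min\{1,\ 2(\|D_k\|+\|E_0\|)/\theta\}.
\]
By \eqref{mom} and the Cauchy--Schwarz inequality, $h\Av\|ME_k\|\lesssim h^2h_-/h_+$. Now \eqref{main} and \eqref{work} give $\Delta\lesssim p\omega^3/h_++\xi$.

\emph{Step 4: The third term with $N=d$.} Put $y=\omega/(\kappa d)^{1/3}$. Write $W^+=\sum_is_i\mathbf u_i\mathbf v_i^T$, and take
\[
M=\sum_i\min\{1,s_i/y\}\,\mathbf u_i\mathbf u_i^T,\qquad B=W^+-MW^+ .
\]
Then $\|B\|\le y\sqrt d$, and $\|ME_k\|\le\|D_k\|\|E_k\|/y$ by \eqref{cubic}.

For an even, convex, differentiable $\psi$, the function $\sum_i\psi(s_i(\cdot))$ is convex, with gradient $\sum_i\psi'(s_i)\mathbf u_i\mathbf v_i^T$ at $W^+$ \cite{lewis}. For $\psi'(x)=x\min\{1,|x|/y\}$, this gradient is $MW^+$. Convexity and telescoping give $\Av\ip{MW^+}{W^+-W}\ge0$. Also $2\Av\ip{W^+}{W^+-W}=\Av\|W^+-W\|^2=\Av\|\bar\Gamma+\bar G\|^2$. Since $\ip B{E_0}=0$,
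\[
-2\Av\ip B{\bar E}=2\Av\ip B{W^+-W+\bar G}\le\Av\|\bar\Gamma+\bar G\|^2+2y\sqrt{dq\Delta}.
\]
Add twice the average of \eqref{work}, and use \eqref{local} and \eqref{mom}:
\[
2P\le\Av\|\Gamma_k\|^2+q\Delta+O\big(p\omega^3/y+(h_-+y\sqrt d)\sqrt{q\Delta}\big).
\]
As $q\le1/4$, \eqref{main} yields $\Delta\lesssim p\omega^3/y+qdy^2+qh_-^2+\xi$. The first two terms equal $p(\kappa d)^{1/3}\omega^2$. The third is at most $q^{1/3}(h^2h_-)^{2/3}=p\kappa^{1/3}\omega^2$.

\emph{Step 5: The third term with $N=K$.} Suppose that $W^+-W\to0$, and apply Lemma \ref{schatten} with $A=W^+$. Since $U^TE_0=0$, we have $G=U^T(W-W^+-\bar G)V$, so $\Av\|G\|^2\le q\Delta$. H\"older's inequality and \eqref{mom} give
\[
P\lesssim(q\Delta)^{1/4}\big(K^{1/3}p^{2/3}\omega^2\big)^{3/4}.
\]
By \eqref{main} and Young's inequality, $\Delta\lesssim p(\kappa K)^{1/3}\omega^2+\xi$.

Since $\mathcal E\le\Delta/p$ and $\xi/p\le\kappa\tau^2+F_N$ for every $N\ge1$, the theorem follows. \hfill$\square$

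\subsection{Proof of Theorem \ref{lower}}\label{pf2}
\emph{Step 1: Quadratic losses.} Put $p'=1-(1-\eta\mu)^R\in[p/2,p]$ and $q'=1-(1-\eta L)^R\ge q/2$. Let $\mathcal A$ be a self-adjoint operator on $\mathbb R^{m\times n}$ with spectrum in $[p',q']$, and let $H_1,\dots,H_K$ have mean zero. The operator $(I-(I-\mathcal A)^{1/R})/\eta$ has spectrum in $[\mu,L]$. Let $f_k$ be the quadratic with this Hessian and minimizer $\Ws+\mathcal A^{-1}H_k$. Then $\Ws$ minimizes $f$, and
\begin{equation}\label{affine}
\Phi_k(W)=W-\mathcal A(W-\Ws)+H_k .
\end{equation}
It therefore suffices to choose $\mathcal A$ and the $H_k$.

\emph{Step 2: Parameters.} If $h>2^{-19}\theta/p$, replace $h$ by this value, which is at least $\theta$. After the replacement $F_N$ is still of order $\theta^2/p^2$. We may thus assume
\[
\Lambda:=2^{-19}\omega^3/h_+^3=2^{-19}\min\{\lambda^3,1/\lambda\}/p\ge1 .
\]
Set
\[
J=\lfloor\min\{N/4,\Lambda\}\rfloor,\qquad\kappa'=\max\{1,\min\{\kappa/8,\Lambda/J\}\},\qquad\alpha=\kappa'p',
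\]
and define $\beta\ge0$ by $\kappa'=1+2\beta^2$. Then $\alpha\le1/32$ and $\min\{\kappa N,\Lambda\}\lesssim J\kappa'\le\Lambda$.

Form $J$ groups of $4\lfloor K/(4J)\rfloor$ clients. Each group contains a fraction $w\in[1/(2J),1/J]$ of all clients. Put $\zeta=h/2$ and $\varepsilon=h_-/16$. Let $y>0$ be the unique solution of
\begin{equation}\label{yeq}
y\big(\zeta^2+(z+\varepsilon)^2\big)=y_0^3:=w\varepsilon\zeta^2/\alpha,\qquad z=(1-\alpha)y .
\end{equation}
We have $y_0^3\ge\omega^3/(128J\kappa')\ge(16h_+)^3$. The left side of \eqref{yeq} is increasing in $y$ and is below $y_0^3$ at $y_0/2$. Hence $y\ge y_0/2\ge8h_+$ and $z\ge7h_+$. Define the acute angle $\phi$ by $\tan\phi=\zeta/(z+\varepsilon)$. Then \eqref{yeq} reads
\begin{equation}\label{push}
\alpha y=w\varepsilon\sin^2\phi .
\end{equation}

\emph{Step 3: The fixed point.} By orthogonal invariance, take $\Ws$ diagonal with positive entries on the coordinate vectors $\vc_1,\dots,\vc_r$. Choose $2J$ further coordinate vectors $\va_j,\vb_j$ among the first $d$. Put
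\[
u=J^{-1/2}\sum_j\va_j\va_j^T,\qquad v=\Ws/\|\Ws\| .
\]
If $\kappa<8$, then $\beta=0$ and we take $\mathcal A=p'I$. Otherwise let $\mathcal A$ have the matrix
\[
p'\begin{pmatrix}1+4\beta^2&-2\beta\\-2\beta&2\end{pmatrix}
\]
on the orthonormal pair $(u,v)$, and equal $4\alpha I$ on its orthogonal complement. Its eigenvalues $p'$, $2\alpha$ and $4\alpha$ lie in $[p',q']$.

Set $\hat Y=y\sqrt J(u+\beta v)$ and $\hat W=\Ws+\hat Y$. In both cases $\mathcal A\hat Y=\alpha y\sum_j\va_j\va_j^T$. By \eqref{push}, $\|\mathcal A\hat Y\|\le\varepsilon$, and so $y\le\|\hat Y\|\le\varepsilon/p'\le\sigma/8$.

Divide group $j$ equally among the four sign pairs $(s,s')\in\{\pm1\}^2$, and give its clients the drifts
\[
H_k=s\zeta\,\vb_j\va_j^T+s'\zeta\,\va_j\vb_j^T+ss'(\zeta\tan\phi-\varepsilon)\,\vb_j\vb_j^T .
\]
Clients outside the groups have $H_k=0$. Then $\bar H=0$ and $\|H_k\|\le\sqrt3\,h/2$.

Run one round from $\hat W$. For the signs $(1,1)$ in group $j$, the block of $Z_k$ on $(\va_j,\vb_j)$ is
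\[
\begin{pmatrix}z&\zeta\\\zeta&\zeta\tan\phi-\varepsilon\end{pmatrix}.
\]
It has the eigenvalue $-\varepsilon$ on $\vn=\cos\phi\,\vb_j-\sin\phi\,\va_j$, and an eigenvalue at least $z$ on $\vm=\cos\phi\,\va_j+\sin\phi\,\vb_j$. The rest of $Z_k$ is diagonal, with entries $z$ on $\va_l$ for $l\ne j$, entries at least $\sigma\ge z$ on the $\vc_i$, and zeros elsewhere. The other sign pairs multiply row $\vb_j$ by $s$ and column $\vb_j$ by $s'$.

The tolerances at $Z_k$ and $\hat W$ lie in $[\theta,2\theta]$, and $\varepsilon<\theta$ and $z>2\theta$. So each client in a group discards exactly its component of size $\varepsilon$, and the other clients discard nothing. Averaging over signs and using \eqref{push} gives
\[
\bar E=-w\varepsilon\sin^2\phi\sum_j\va_j\va_j^T=-\mathcal A\hat Y .
\]
By \eqref{affine}, $\bar X=\hat W$. The server leaves it unchanged, since $s(\hat W)=y>2\theta$. Thus $\hat W$ is a fixed point of rank $\ell=r+J$, and
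\[
\|\hat Y\|^2=J(1+\beta^2)y^2\ge J\kappa'y_0^2/8\gtrsim(J\kappa')^{1/3}\omega^2\gtrsim F_N .
\]
If $\lambda\le1$, then $J\asymp\min\{N,\lambda^3/p\}$. The left side of \eqref{mono} is then at most $\sqrt3\,h/2+2\varepsilon<\theta$.

\emph{Step 4: Stability for $\kappa\ge8$.} Near $\hat W$, every compression keeps exactly $\ell$ components. We recall the derivative of rank-$\ell$ truncation \cite{feppon}, padding to square matrices. The truncation is smooth where $s_\ell>s_{\ell+1}$. In singular bases, its derivative fixes the leading $\ell\times\ell$ block and annihilates the trailing block. For $i\le\ell<j$, it multiplies the symmetric and antisymmetric parts of the pair of entries $(i,j),(j,i)$ by $s_i/(s_i-s_j)$ and $s_i/(s_i+s_j)$, respectively.

Let $\mathcal S_k\succeq0$ be this derivative at $Z_k$. The derivative $\mathcal P$ at $\hat W$ is the orthogonal projection onto the tangent space $\mathcal T$ of the rank-$\ell$ matrices. The Jacobian of a round is $\mathcal P\bar{\mathcal S}(I-\mathcal A)$, and $\mathcal A$ commutes with $\mathcal P$. We will prove
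\begin{equation}\label{goal}
\ip B{(\bar{\mathcal S}-I)B}\le\ip B{\mathcal AB}\qquad\text{for }B\in\mathcal T .
\end{equation}
This suffices. The Jacobian maps into $\mathcal T$, where it is similar to $(I-\mathcal A)^{1/2}\mathcal P\bar{\mathcal S}\mathcal P(I-\mathcal A)^{1/2}$. By \eqref{goal}, this operator lies between $0$ and $I-\mathcal A^2$, so the spectral radius is less than one.

Clients outside the groups contribute zero to the left side of \eqref{goal}. For the signs $(1,1)$ in group $j$, let $(z_i,\vm_i)$ be the retained eigenpairs. Put $x_i=\vm_i^TB\vn$ and $x_i'=\vn^TB\vm_i$, and let $B_\perp$ be the block of $B$ orthogonal to all $\vm_i$ on both sides. The quadratic form of $\mathcal S_k-I$ is
\begin{equation}\label{form}
Q_j(B)=-\|B_\perp\|^2+\sum_i\frac{\varepsilon^2(x_i^2+x_i'^2)-2\varepsilon z_ix_ix_i'}{z_i^2-\varepsilon^2}
\le-\|B_\perp\|^2+\sum_i\frac{\varepsilon(x_i-x_i')^2}{2(z_i-\varepsilon)} .
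\end{equation}
Write $B=B^0+\vb_j\mathbf g^T+\mathbf g'\vb_j^T$, where row and column $\vb_j$ of $B^0$ vanish. Since $B\in\mathcal T$, the vectors $\mathbf g,\mathbf g'$ lie in the span of the $\va_l$ and $\vc_i$. Averaging over signs removes the cross terms, so group $j$ contributes
\[
w\big[Q_j(B^0)+Q_j(\vb_j\mathbf g^T)+Q_j(\mathbf g'\vb_j^T)\big].
\]

Let $B^a$ be the antisymmetric part of the block of $B$ on the span of the $\va_l$ and $\vc_i$. For $B^0$ we have $x_i-x_i'=-2\sin\phi\,\vm_i^TB^a\va_j$. Keeping only the entries $(\vb_l,\vn)$ and $(\vn,\vb_l)$ of $B^0_\perp$ in \eqref{form}, we get
\begin{equation}\label{core}
Q_j(B^0)\le\frac{2\varepsilon\sin^2\phi}{z-\varepsilon}\|B^a\va_j\|^2-\sin^2\phi\sum_{l\ne j}\big[(\vb_l^TB\va_j)^2+(\va_j^TB\vb_l)^2\big].
\end{equation}

For $\vb_j\mathbf g^T$ we use the equality in \eqref{form}. Since $\varepsilon\le\zeta/8$, $\zeta\le z/14$ and $z_i\ge z$,
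\[
\frac{\varepsilon^2}{z_i^2-\varepsilon^2}\le\frac{2\varepsilon^2}{z_i^2}\le\frac{\sin^2\phi}{16},\qquad
\frac{2\varepsilon z_i}{z_i^2-\varepsilon^2}\le\frac14,\qquad\cos^2\phi\ge\frac12 .
\]
Let $g=\mathbf g^T\va_j$. For $\vm_i=\vm$ we have $x_i=-g\sin^2\phi$ and $x_i'=g\cos^2\phi$, while the $(\vn,\vn)$ entry is $-g\sin\phi\cos\phi$. These terms contribute at most $g^2\sin^2\phi\,(\frac1{16}-\frac34\cos^2\phi)\le0$. For every other $\vm_i$ we have $x_i=0$ and $|x_i'|\le|\mathbf g^T\vm_i|$. Hence
\begin{equation}\label{row}
Q_j(\vb_j\mathbf g^T)\le\frac{\sin^2\phi}{16}\sum_{l\ne j}(\vb_j^TB\va_l)^2+\frac{2\varepsilon^2}{\sigma^2}\sum_i(\vb_j^TB\vc_i)^2 .
\end{equation}
The transposed bound holds for $\mathbf g'\vb_j^T$.

Now sum over $j$. The negative terms in \eqref{core} absorb the first sum in \eqref{row} and its transpose. By \eqref{push}, $2w\varepsilon\sin^2\phi/(z-\varepsilon)=2\alpha y/(z-\varepsilon)\le4\alpha$. Also $2\varepsilon^2/\sigma^2\le4\alpha$. The remaining components of $B$ are orthogonal to each other and to $u$ and $v$. Since $\mathcal A=4\alpha I$ on the complement of $u$ and $v$, \eqref{goal} follows. \hfill$\square$

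\subsection{Proof of Theorem \ref{rank}}\label{pf3}
We use the notation of Appendix \ref{pf1}, and in (i) and (ii) consider only late rounds, in which all tolerances lie in $[\theta/2,2\theta]$.

\emph{(i)} By Theorem \ref{upper} and \eqref{mom}, $\Av\|Y^+\|^2\lesssim\theta^2\lambda^3/p$ and $\Av\|E_0\|^2\lesssim h^2$. For small $c$, Markov's inequality gives infinitely many rounds with $\|Y^+\|^2\lesssim\theta^2\lambda^3/p$ and $\|E_0\|\le\theta/4$. In these rounds $s(W^+)\ge\theta/4$ by \eqref{trunc}. The Eckart--Young theorem then gives $(\Rank(W^+)-r)\theta^2/16\le\|Y^+\|^2$.

\emph{(ii)} For small $c$ we have $h\le\theta/8$, and Theorem \ref{upper} provides a late round with $\|Y\|\le\theta/8$. In any such round, put $x=\|Y\|+h\le\theta/4$. By Lemma \ref{curv},
\[
\|Z_k-\Ws\|\le x,\qquad\|X_k-\Ws\|\le2x,\qquad\|\bar X-\Ws\|\le2x,\qquad\|Y^+\|\le4x .
\]
Each input to $C$ is within its tolerance of $\Ws$, so each output has rank at most $r$. The rank equals $r$ because $4x<\sigma$. Thus $\|E_k\|\le x$ and $\|E_0\|\le2x$.

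Let $\mathcal P$ now project onto the tangent space at $\Ws$. By \eqref{cubic}, a truncation $X$ with residual $E$ satisfies $\|\mathcal PE\|\le2\|\Ws-X\|\|E\|/\sigma$. Hence
\[
\|\mathcal PY^+\|\le(1-p/2)\|Y\|+20x^2/\sigma .
\]
Apply Lemma \ref{curv} with $A=W^+$, $X=\Ws$ and $E=Y^+-\mathcal PY^+$. Since $s(W^+)\ge\sigma/2$, it gives $\|Y^+-\mathcal PY^+\|\le32x^2/\sigma$. By Assumption \ref{as2},
\[
\|Y^+\|\le(1-p/2)\|Y\|+104(\|Y\|^2+h^2)/\sigma\le(1-p/4)\|Y\|+104h^2/\sigma .
\]
As $416h^2/(p\sigma)\le h\le\theta/8$, the condition $\|Y\|\le\theta/8$ persists. Therefore $\limsup\|Y\|\le416h^2/(p\sigma)$.

\emph{(iii)} Use \eqref{affine} with $\mathcal A=p'I$. Let $A_0$ be diagonal with the $r-1$ leading singular values of $\Ws$, and let $\va,\vb$ be the coordinate vectors with indices $r$ and $r+1$. Give each of the drifts $\pm\frac h2\vb(\va+\vb)^T$ to $\lfloor K/2\rfloor$ clients, and zero drift to any remaining client. Let $w=2\lfloor K/2\rfloor/K\ge2/3$. For $x\in[\sigma/2,\sigma]$, put $\gamma=h^2/(4x)$ and
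\[
Z=A_0+\va(x\va-\gamma\vb)^T,\qquad\hat W=Z+w\gamma\,\va\vb^T,\qquad W^\circ=\hat W-\frac{w\gamma}{p'}\,\va\vb^T .
\]
Since $\gamma/p'\le h\le\sigma/2$, the intermediate value theorem gives an $x$ for which row $\va$ of $W^\circ$ has norm $\sigma$. Then $W^\circ$ has the singular values of $\Ws$, and by orthogonal invariance we may take $\Ws=W^\circ$.

One round from $\hat W$ gives $Z_k=Z+H_k$. The tolerances at $Z_k$ and $\hat W$ lie in $[\theta/2,2\theta]$. For a client with nonzero drift, the columns $x\va\pm\frac h2\vb$ and $-\gamma\va\pm\frac h2\vb$ are orthogonal. The second has norm at most $h\le\theta/2$, and the other nonzero singular values are at least $\sigma/2$, so exactly this column is discarded. A client with zero drift discards nothing. Thus $\bar X=\hat W$, which the server leaves unchanged. Finally, $\|\hat W-\Ws\|=w\gamma/p'\ge h^2/(6p\sigma)$. \hfill$\square$

\begin{thebibliography}{99}
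\bibitem{fedavg} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.
\bibitem{feddlr} Z. Qiao, X. Yu, J. Zhang, and K. B. Letaief, ``Communication-efficient federated learning with dual-side low-rank compression,'' arXiv:2104.12416, 2021.
\bibitem{trp} Y. Xu \emph{et al.}, ``TRP: Trained rank pruning for efficient deep neural networks,'' in \emph{Proc. IJCAI}, 2020.
\bibitem{gdci} A. Khaled and P. Richt\'arik, ``Gradient descent with compressed iterates,'' arXiv:1909.04716, 2019.
\bibitem{chraibi} S. Chraibi, A. Khaled, D. Kovalev, P. Richt\'arik, A. Salim, and M. Tak\'a\v{c}, ``Distributed fixed point methods with compressed iterates,'' arXiv:1912.09925, 2019.
\bibitem{fedlrt} S. Schotth\"ofer and M. P. Laiu, ``Federated dynamical low-rank training with global loss convergence guarantees,'' arXiv:2406.17887, 2024.
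\bibitem{biased} A. Beznosikov, S. Horv\'ath, P. Richt\'arik, and M. Safaryan, ``On biased compression for distributed learning,'' arXiv:2002.12410, 2020.
\bibitem{fedlore} J. Liu, ``FedLore: Communication and memory efficient federated learning via shared gradient low-rank projection,'' arXiv:2610.01620, 2026.
\bibitem{collapse} F. Wu, J. Hu, G. Min, and S. Wang, ``Preventing rank collapse in federated low-rank adaptation with client heterogeneity,'' arXiv:2602.13486, 2026.
\bibitem{fan} J. Fan, D. Wang, K. Wang, and Z. Zhu, ``Distributed estimation of principal eigenspaces,'' \emph{Ann. Statist.}, vol. 47, no. 6, 2019.
\bibitem{wei} K. Wei, J.-F. Cai, T. F. Chan, and S. Leung, ``Guarantees of Riemannian optimization for low rank matrix recovery,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 37, no. 3, 2016.
\bibitem{bhatia} R. Bhatia, \emph{Matrix Analysis}. Springer, 1997.
\bibitem{lewis} A. S. Lewis, ``The convex analysis of unitarily invariant matrix functions,'' \emph{J. Convex Anal.}, vol. 2, 1995.
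\bibitem{feppon} F. Feppon and P. F. J. Lermusiaux, ``A geometric approach to dynamical model order reduction,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 39, no. 1, 2018.
\end{thebibliography}
\end{document}
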